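# Equipartition in dynamical replica theory on finitely connected random graphs: failure for vertex covering with reheating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical replica theory assumes that spin configurations with the same macroscopic observables are equally likely. We ask whether this becomes true, to leading exponential order, when the observables include the statistics of neighbourhoods of arbitrary depth. We consider Glauber dynamics on Poissonian random graphs, started from independent spins, at times that do not grow with the system size. The answer is no. Take the vertex cover dynamics at mean degree $c$, quench it to zero temperature from the fully covered state for a time $\ln 2$, and reheat it to infinite temperature for a time $c^{-\gamma}$. For $\frac12<\gamma<1$ and $c\to\infty$, the entropy per spin of the sub-shell of all local observables exceeds that of the true distribution by $(\gamma-\frac12+o(1))(\ln c)^2/c$. For every other $\gamma>0$ the gap is $o((ln c)^2/c)$. Under the same schedule it is exactly zero at sufficiently early and sufficiently late times. The failure follows from a general inequality: the gap is at least minus the Bethe entropy of the past given the present.

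## 1. Introduction

The macroscopic equations of a disordered spin system rarely close. Dynamical replica theory (DRT) [1, 2] closes them by assuming *equipartition*: probability is spread evenly over the sub-shell of configurations that share the current values of the chosen observables. On finitely connected graphs the method was developed in [3, 4]. Mozeika and Coolen [5] took as observable the joint distribution of spins and local fields, and found very close agreement with simulations of annealing on the vertex cover problem. The remaining deviations occurred at intermediate times.

For a given small set of observables, equipartition is understood to be an approximation, and the accepted remedy is to enlarge the set [2, 3, 5]. On a sparse graph the natural sequence of enlargements records the statistics of neighbourhoods of depth $1,2,3,\ldots$. Does this sequence restore the hypothesis? Equivalently, does the Boltzmann entropy of the full local macrostate equal the Shannon entropy of the evolving distribution? One might expect so, since at any finite time each spin depends only on a finite neighbourhood.

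We show that it need not, even for the model of [5]. A quench creates an independent set, and a short reheating hides it among random flips. For suitable reheating times the set cannot be located from local information, yet most members of the sub-shell contain no comparable set. The dynamics then occupies an exponentially small part of every sub-shell. We compute the exponent to leading order at large connectivity.

Several earlier results are related. Heating can destroy the Gibbs property of a lattice measure [6], but that phenomenon concerns exceptional configurations and does not imply an entropy gap. Our sub-shell entropy is a version of sofic entropy. Its annealed theory is due to Bowen [7] and to Bordenave and Caputo [8]. Backhausz, Bordenave and Szegedy [9] gave a second moment criterion for the quenched and annealed values to agree; see also [10]. We follow their scheme, and verify the second moment bound by a counting argument modelled on Bowen's Abramov–Rokhlin formula [11]. The example of Ornstein and Weiss [12] shows that an algebraic local map on a tree can produce local statistics with more entropy than its input. Regimes in which a hidden set is detectable globally but not locally are familiar from planted problems [13] and from noisy observations of Gibbs samples [14]. To our knowledge, no such gap has been established for Glauber dynamics started from independent spins.

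Section 2 defines the two entropies and states the results. Section 3 proves the general inequality, section 4 applies it to vertex covering, and section 5 discusses its scope. Two technical arguments are given in the appendices.

## 2. Model definitions and macroscopic entropies

Let $G$ be an Erdős–Rényi graph on $N$ vertices with edge probability $c/N$. Its edges carry independent bonds $J_{ij}$ from a law with finite support, and we regard the bonds as part of $G$. The spins $\sigma_i=\pm1$ feel either the Ising fields $h_i=\sum_{j\in\partial i}J_{ij}\sigma_j+\theta$ or the vertex cover fields of [5],

$$h_i=\sum_{j\in\partial i}\delta_{\sigma_j,-1}+\theta,\qquad -1<\theta<0. \tag{1}$$

In (1), $\sigma_i=1$ means that $i$ is covered.

Each vertex has a Poisson clock of rate one. When it rings, the spin is set to $+1$ with probability $\frac12[1+\tanh(\beta h_i)]$, which is read as $\frac12$ if $h_i=0$. The schedule $\beta(\cdot)$ takes values in $[0,\infty]$ and is piecewise constant with finitely many pieces. The initial spins are independent and identically distributed, possibly deterministic. We fix a time $t$, write $\sigma$ for the configuration at that time, and write $p_t$ for its law given $G$. No parameter depends on $N$, and "whp" means with probability tending to one as $N\to\infty$.

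Let $T$ be the Poisson$(c)$ Galton–Watson tree with root $o$. The expected number of paths of $k$ edges from $o$ whose vertices ring in decreasing order within $[0,t]$ is at most $c^kt^{k+1}/(k+1)!$. The dynamics is therefore well defined on $T$, and $\sigma_o$ is determined by an almost surely finite neighbourhood.

More generally, a *record* is a family $Y=(Y_v)$ with values in a finite set $\mathcal Y$, computed by a fixed isomorphism-invariant rule from the graph and the random inputs in a neighbourhood of $v$ that is almost surely finite on $T$. The configuration at an earlier time is an example. By local convergence of the graph, the empirical neighbourhood statistics of $(G,\sigma,Y)$ converge in probability to the law of $(T,\sigma,Y)$.

For a configuration $\xi$, let $b_r(v)$ be the tree of non-backtracking walks of length at most $r$ from $v$, with its spins and bonds, up to isomorphism. This is the usual ball whenever that ball is a tree. Let $\mu_r$ be the law of $b_r(o)$ in $(T,\sigma)$. The sub-shells are

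$$\mathcal S_{r,\delta}=\Big\{\xi\in\{-1,1\}^N:\ \Big\|\frac1N\sum_v\delta_{b_r(v)}-\mu_r\Big\|_{\rm TV}\le\delta\Big\},\qquad r\ge1,\ \delta>0 .$$

Each contains $\sigma$ whp. Depth $r=1$ already includes the joint spin-field distribution.

Write $\mathsf H[\cdot]$ and $\mathsf I[\cdot\,;\cdot]$ for entropy and mutual information under the conditional law given $(T,\sigma)$. The Bethe entropy of a record, given the present, is

$$\mathcal B(Y)=\mathbb E\Big\{\mathsf H[Y_o,Y_{\partial o}]-\frac12\sum_{w\in\partial o}\mathsf H[Y_o,Y_w]\Big\}.$$

The edge-rooted law $c^{-1}\mathbb E\sum_{w\in\partial o}$ is symmetric under exchange of $o$ and $w$. Together with subadditivity of $\mathsf H[Y_{\partial o}\,|\,Y_o]$, this gives

$$\mathcal B(Y)\le\mathbb E\Big\{\mathsf H[Y_o]-\frac12\sum_{w\in\partial o}\mathsf I[Y_o;Y_w]\Big\}. \tag{2}$$

**Theorem 1.** *For every model and time as above there is a number $S\ge0$ with the following properties, for every $\varepsilon>0$.*

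*(i) Each fixed sub-shell has whp at least $e^{N(S-\varepsilon)}$ elements, and some fixed sub-shell has whp at most $e^{N(S+\varepsilon)}$ elements.*

*(ii) For every record $Y$, the configuration $\sigma$ lies whp in a set, determined by $G$, of at most $e^{N(S+\mathcal B(Y)+\varepsilon)}$ configurations.*

Thus $S$ is the Boltzmann entropy of the full local macrostate. The Shannon entropy per spin is $H_N=N^{-1}H(\sigma|G)$. We define the *equipartition gaps*

$$\Delta_-=S-\limsup_{N\to\infty}H_N,\qquad \Delta_+=S-\liminf_{N\to\infty}H_N .$$

Part (ii), applied to a constant record and to $Y$, gives

$$\Delta_+\ge\Delta_-\ge\max\{0,-\mathcal B(Y)\}. \tag{3}$$

A positive gap also rules out the canonical form of the hypothesis, in which the constraints are imposed through conjugate parameters. Let $g_\phi(\xi)\propto\exp\sum_v\phi(b_r(v))$, with any $r$ and any bounded $\phi$. Bounding its partition function from below by the contribution of $\mathcal S_{r,\delta}$, and letting $\delta\to0$, yields

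$$\liminf_{N\to\infty}N^{-1}\,\mathbb E\,D_{\rm KL}(p_t\,\|\,g_\phi)\ge\Delta_- .$$

Our example is the *quench–reheat protocol*. It uses the fields (1), starts with all vertices covered, and has $\beta=\infty$ until time $\ln2$ and $\beta=0$ afterwards.

**Theorem 2.** *Fix $\gamma>0$ and observe the quench–reheat protocol at time $t=\ln2+c^{-\gamma}$. Then*

$$\lim_{c\to\infty}\frac{c}{(\ln c)^2}\,\Delta_\pm=\begin{cases}\gamma-\frac12&\text{if }\frac12<\gamma<1,\\[2pt]0&\text{otherwise.}\end{cases}$$

**Theorem 3.** *We have $\Delta_\pm=0$ in the following cases:*

*(a) for every model above, if $c<1$ or $t\le(2c)^{-4}$;*

*(b) for the quench–reheat protocol with any $c$, if $t$ exceeds a finite time $t_+(c)$.*

For each sufficiently large fixed $c$, equipartition therefore holds, then fails, then holds again along a single trajectory.

## 3. Entropy analysis of the dynamics

We condition on the degrees $d_v$. We may assume that their empirical law and its second moment converge to those of Poisson$(c)$. In this section $G$ is drawn from the configuration model, by pairing half-edges uniformly and assigning independent bonds. This multigraph is simple with probability bounded away from zero [15], so statements that hold whp transfer to the original ensemble. We write $H_2$ for the binary entropy.

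### 3.1. Finite-state approximation

A *finite-state algorithm* is a record $Y_v=(Y_v^0,\ldots,Y_v^K)$ of the following form. The variables $Y_v^0$ are independent and uniform on $\{1,\ldots,q\}$, each being a function of the random input at $v$. Each $Y_v^{j+1}$ is a fixed function of $Y_v^0,\ldots,Y_v^j$ and of the multiset of pairs $(J_{vw},Y_w^j)$, $w\in\partial v$. The algorithm is *$\varepsilon$-accurate* if some function $f$ satisfies $\mathbb P(f(Y_o)\ne\sigma_o)<\varepsilon$ on $T$.

Such algorithms exist for every $\varepsilon>0$. Divide $[0,t]$ into $K$ slots, round the uniform numbers used in the updates, and update in parallel within each slot. Almost surely only finitely many rings affect $\sigma_o$, so the result is correct for all large $K$. The finite input needed at a vertex can be approximated in probability by a function of one uniform variable on $\{1,\ldots,q\}$.

Given such an algorithm and $\zeta>0$, call $y\in\mathcal Y^N$ *admissible for $(G,\xi)$* if it obeys the update rules at all but $\zeta N$ vertices and $f(y_v)=\xi_v$ at all but $2\varepsilon N$ vertices. The inputs $y^0$, together with the exceptional vertices and their values, determine $y$ recursively. For $\zeta,2\varepsilon\le\frac12$, every graph therefore satisfies

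$$\#\{(\xi,y)\text{ admissible}\}\le q^N\exp N\big[H_2(\zeta)+\zeta\ln|\mathcal Y|+H_2(2\varepsilon)\big]. \tag{4}$$

### 3.2. Re-pairing the edges

Fix a depth $R$ and two configurations $\xi,\xi'$. For a half-edge $g$ at $v$, let $t_g$ be the tree of non-backtracking walks of length at most $R-1$ from $v$ that do not start with $g$, marked with the bonds and with $\xi$. If $\bar g$ is the partner of $g$, the *type* of $g$ is $a_g=(t_g,J_g,t_{\bar g})$. Its reverse is $a_{\bar g}$. The *refined type* is defined in the same way, with the spins of both $\xi$ and $\xi'$.

The *class* of $G$ consists of all graphs obtained by re-pairing the half-edges so that partners have reverse refined types, keeping the bonds. Induction on the depth of the trees $t_g$ shows that this changes no refined type; this construction comes from [8]. For fixed $\xi,\xi'$, the classes thus partition the graphs. All graphs in a class have the same probability and the same balls $b_R(v)$, for both configurations.

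**Lemma 1.** *(a) Let $Y$ be a record and $\varepsilon>0$. For all large $R$ and all $\eta>0$, there is a set $\mathcal A(G)$ of pairs $(\xi,y)$ which contains $(\sigma,Y)$ whp and, for large $N$, satisfies*

$$\mathbb E|\mathcal A|\le e^{N(\mathcal B(Y)+\varepsilon)}\,\mathbb E|\mathcal S_{R,\eta}| .$$

*(b) Let $Y$ be an $\varepsilon$-accurate algorithm and $\zeta>0$. Take $R$ large, then $\eta$ small, then $N$ large. For any $G$, any $\xi\in\mathcal S_{R,\eta}$ and any $\xi'$, the average over the class of $G$ of the number of $y$ admissible for $\xi$ is at least $e^{N(\mathcal B(Y)-\zeta)}$.*

The proof is in Appendix A. The essential feature of (b) is that the bound does not depend on $\xi'$.

### 3.3. Proof of Theorem 1

Take an $\varepsilon$-accurate algorithm $Y$ with $\varepsilon<\frac14$. Put

$$S_\varepsilon=\ln q-\mathcal B(Y),\qquad \varepsilon'=H_2(2\varepsilon)+2\varepsilon,\qquad Z=|\mathcal S_{R,\eta}|,$$

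with $R$ large and then $\eta$ small.

*Moments.* The input $Y^0$ is uniform on $q^N$ values and independent of $G$. Since $(\sigma,Y)\in\mathcal A$ whp, we have $\mathbb E|\mathcal A|\ge q^N/2$. Lemma 1(a) then bounds $\mathbb EZ$ from below.

For upper bounds, choose $\zeta$ with $\zeta+H_2(\zeta)+\zeta\ln|\mathcal Y|\le2\varepsilon$. Sum Lemma 1(b) over the classes and over $\xi\in\mathcal S_{R,\eta}$, and compare with (4). Do this once with $\xi'$ constant, and once with $\xi'$ also summed over $\mathcal S_{R,\eta}$. Altogether we obtain

$$e^{N(S_\varepsilon-\varepsilon')}\le\mathbb EZ\le e^{N(S_\varepsilon+\varepsilon')},\qquad \mathbb EZ^2\le e^{N(S_\varepsilon+\varepsilon')}\,\mathbb EZ. \tag{5}$$

Any two values of $\varepsilon$ can be treated with a common pair $(R,\eta)$. Hence $S_\varepsilon$ converges as $\varepsilon\to0$ to a limit $S$, with $|S_\varepsilon-S|\le\varepsilon'$. We have $S\ge0$ because the sub-shells are whp non-empty.

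Markov's inequality and (5) give the upper bound in (i). For an arbitrary record, Lemma 1(a), (5) and Markov's inequality give (ii).

*Concentration.* It remains to prove the lower bound in (i), which is trivial if $S=0$. Fix $r,\delta$, and a finite set $\mathcal K$ of balls with $\mu_r(\mathcal K)\ge1-\delta/2$. Following [9], define

$$W(\xi)=\sum_{b\in\mathcal K}\big|\#\{v:b_r(v)=b\}-N\mu_r(b)\big|,\qquad \Phi=\ln\sum_\xi e^{-2W(\xi)/\delta}.$$

Outside $\mathcal S_{r,\delta}$ we have $W>\delta N/2$, so

$$e^\Phi\le|\mathcal S_{r,\delta}|+(2/e)^N. \tag{6}$$

The balls in $\mathcal K$ have bounded degrees. Switching two edges or changing a bond therefore changes $\Phi$ by a bounded amount. Exposing the edges one at a time, Azuma's inequality gives

$$\mathbb P(|\Phi-\mathbb E\Phi|>xN)\le2e^{-\kappa x^2N},\qquad\kappa=\kappa(r,\delta)>0 .$$

For $R\ge r$ we have $W\le2\eta N$ on $\mathcal S_{R,\eta}$. By (5) and the Paley–Zygmund inequality, with probability at least $\frac14e^{-2\varepsilon'N}$,

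$$\Phi\ge N(S-2\varepsilon'-4\eta/\delta)-\ln2 .$$

Given $x>0$, choose $\varepsilon$ and then $\eta$ so that $2\varepsilon'<\kappa x^2$ and $2\varepsilon'+4\eta/\delta<x$. The two probability bounds force $\mathbb E\Phi\ge N(S-2x)$ for large $N$. Hence $\Phi\ge N(S-3x)$ whp, and (6) completes the proof. ∎

## 4. Application to the vertex cover problem

We now prove Theorem 2. In this section $N\to\infty$ is taken first, and $o(1)$ refers to $c\to\infty$ at fixed $\gamma$. We abbreviate $\Lambda=(\ln c)^2/c$.

### 4.1. The quench and the reheating

During the quench, a vertex becomes uncovered at its first ring if it has no uncovered neighbour. Later rings change nothing. We may therefore give the vertices independent uniform labels $u_v\in[0,1]$, and describe the uncovered set $I$ at time $\ln2$ greedily: $v\in I$ if and only if $u_v\le\frac12$ and no neighbour with a smaller label belongs to $I$.

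On $T$, the function $\rho(a)=\mathbb P(o\in I,\,u_o\le a)$ satisfies $\rho'=e^{-c\rho}$ on $[0,\frac12]$. Thus

$$\rho(a)=c^{-1}\ln(1+ca),\qquad\rho:=\rho(\tfrac12)\sim c^{-1}\ln c,\qquad c\rho^2\sim\Lambda .$$

Reheating flips each spin independently with probability $s=\frac12(1-e^{-c^{-\gamma}})\sim\frac12c^{-\gamma}$. Let $F_v$ be the indicator of a flip, let $Y_v$ indicate $v\in I$, and let $n_v=Y_v+F_v\bmod2$. Then $n_v$ indicates that $v$ is uncovered at time $t$, and its mean is $x=s+\rho(1-2s)$. For $\gamma<1$,

$$H_2(\rho)=(1+o(1))\Lambda,\qquad H_2(x)-H_2(s)=(\gamma+o(1))\Lambda. \tag{7}$$

### 4.2. Inferring the past on the tree

Let $\pi_v=\mathbb P(v\in I\,|\,T,\sigma)$. The next lemma says that the whole infinite tree barely helps to identify the members of $I$ among the uncovered vertices.

**Lemma 2.** *If $0<\gamma<1$, there is $\chi=o(1)$ such that*

$$\mathbb P\big(n_o=1,\ \pi_o<(1-\chi)\rho/s\big)=o(s).$$

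*Proof.* Put $\omega=c\rho^2/s$, which tends to zero. Let $O_k$ consist of the generations $0,\ldots,k$ of $T$ with their final spins. For $b\in[0,\frac12]$, let $\mathbb P^b$ be the law of the process in which the root may join $I$ only if $u_o\le b$. Define the following functions of $O_k$:

$$\pi(b)=\mathbb P(o\in I,\,u_o\le b\,|\,O_k),\qquad L(b)=\frac{\mathbb P^b(o\notin I,\ O_k)}{\mathbb P(O_k)} .$$

Their means are $\rho(b)$ and $1-\rho(b)$. Set

$$z_k=c\max\Big\{\mathbb E\,\pi(\tfrac12)^2,\ \sup_b\mathbb E\,(L(b)-1)^2\Big\}.$$

We compute densities for $O_{k+1}$ relative to a reference law $\mathbb P_0$. Under $\mathbb P_0$ the root has Poisson$(c)$ children $j$, their observations are independent copies of $O_k$, and $n_o$ is an independent Bernoulli$(s)$ variable. Let $\lambda=(1-s)/s$ if $n_o=1$, and $\lambda=s/(1-s)$ otherwise. Then $\mathbb E_0\lambda^2\le1/s$.

If the root joins $I$ with label $a$, each subtree follows $\mathbb P^a$ and its root stays outside $I$. The density of the event $o\in I$ is therefore

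$$A=\lambda V,\qquad V=\int_0^{1/2}\prod_jL_j(a)\,da .$$

If the root stays outside $I$, the subtrees evolve freely. Under $\mathbb P^b$, the density of this event is $1-D(b)$, where

$$D(b)=\int_0^b\prod_j(1-\pi_j(a))\,da .$$

Write $D=D(\frac12)\le\frac12$. The total density is $M=A+1-D\ge\frac12$, and at depth $k+1$

$$\pi(\tfrac12)=\frac AM,\qquad L(b)-1=\frac{D-D(b)-A}{M}. \tag{8}$$

The same formulae hold at depth zero, with both products replaced by $\rho'(a)$. We accordingly set $z_{-1}=0$.

For a product of independent copies of a variable $\psi$ over Poisson$(c)$ children,

$$\mathbb E_0\prod_j\psi_j=e^{c(\mathbb E\psi-1)},\qquad \mathbb E_0\prod_j\psi_j^2=\Big(\mathbb E_0\prod_j\psi_j\Big)^2e^{c\,\mathbb E(\psi-1)^2}.$$

Both products above thus have mean $\rho'(a)$ and second moment at most $\rho'(a)^2e^{z_k}$. Minkowski's inequality gives

$$\mathbb E_0V=\rho,\qquad\mathbb E_0V^2\le\rho^2e^{z_k},\qquad\mathbb E_0D^2\le\rho^2e^{z_k}.$$

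Both expressions in (8) are at most $\max(A,D)/M$ in absolute value. Since $d\mathbb P=M\,d\mathbb P_0$,

$$z_{k+1}\le2c\,\mathbb E_0(A^2+D^2)\le3\omega e^{z_k}.$$

Once $\omega\le\frac19$, induction gives $z_k\le9\omega$ for all $k$.

Consider the event that $n_o=1$ and $V<(1-\omega^{1/3})\rho$. On it $M\le1+\rho/s\le2$. By Chebyshev's inequality under $\mathbb P_0$, its probability under $\mathbb P$ is at most

$$2s(e^{9\omega}-1)\,\omega^{-2/3}=o(s).$$

On the rest of $\{n_o=1\}$ we have $\pi(\frac12)\ge A/(1+A)\ge(1-o(1))\rho/s$. These estimates are uniform in $k$, and martingale convergence gives the claim. ∎

### 4.3. Lower bound on the gap

Let $0<\gamma<1$. We apply (2) and (3) to the record $Y$. By (7),

$$\mathbb E\,\mathsf H[Y_o]\le H(Y_o|n_o)=H_2(\rho)+H_2(s)-H_2(x)=(1-\gamma+o(1))\Lambda. \tag{9}$$

Two neighbours never both belong to $I$. Under the product of their conditional marginals, this event has probability $\pi_o\pi_w$. Data processing therefore gives

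$$\mathsf I[Y_o;Y_w]\ge-\ln(1-\pi_o\pi_w)\ge\pi_o\pi_w .$$

Call $v$ *good* if $F_v=1$ and $\pi_v\ge(1-\chi)\rho/s$. By Lemma 2, the root is flipped but not good with probability at most $s\rho+o(s)=o(s)$.

The number of flipped neighbours of the root is Poisson$(cs)$, and $cs\to\infty$. Hence $\mathbb E\sum_wF_oF_w=cs^2$. By the Cauchy–Schwarz inequality, the terms in which $o$ is not good contribute at most

$$\sqrt{o(s)\,s\,(cs+c^2s^2)}=o(cs^2).$$

By symmetry, so do those in which $w$ is not good. It follows that

$$\mathbb E\sum_{w\in\partial o}\mathsf I[Y_o;Y_w]\ge(1-o(1))\,cs^2(\rho/s)^2=(1-o(1))\Lambda .$$

Together with (9), this proves

$$\Delta_-\ge(\gamma-\tfrac12-o(1))\Lambda. \tag{10}$$

### 4.4. Upper bound on the gap

We work directly in the Erdős–Rényi ensemble, and write MI for mutual information. When $G$ is averaged out, $I$ and $\sigma$ are exchangeable and their densities concentrate. Thus $H(I)/N\to H_2(\rho)$ and $H(\sigma)/N\to H_2(x)$.

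Let $\tau_v=u_v$ for $v\in I$, and $\tau_v=\infty$ otherwise. Given $G$, the density of $\tau$ vanishes unless $I$ is independent. In that case it equals $\prod_{v\notin I}w_v$, where

$$w_v=1-\min\Big\{\tfrac12,\min_{j\in\partial v}\tau_j\Big\}\in[\tfrac12,1].$$

The law of $G$ given $\tau$ is therefore as follows:

- There are no edges inside $I$.
- Edges outside $I$ have their original law.
- Independently for each $v\notin I$, the edges from $v$ to $I$ have their original law tilted by $w_v$.

The relative entropy of one tilt is at most $\mathrm{Var}(w)/(\mathbb Ew)^2\le4\,\mathbb E(1-w)^2$, with moments taken under the untilted law. Under that law $\mathbb P(1-w>a)\to e^{-c\rho(a)}=1/(1+ca)$ for $a<\frac12$. Hence $\mathbb E(1-w)^2\to\int_0^{1/2}2a\,da/(1+ca)\le1/c$, and

$$\limsup_N\frac{\mathrm{MI}(I;G)}N\le\limsup_N\frac{\mathrm{MI}(\tau;G)}N\le\frac{c\rho^2}2+\frac4c=(\tfrac12+o(1))\Lambda. \tag{11}$$

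*The case $\gamma\ge1$.* Since $\mathrm{MI}(\sigma;G)\le\mathrm{MI}(I;G)$, we have

$$\liminf_N H_N\ge H_2(x)-(\tfrac12+o(1))\Lambda .$$

Here $x\sim\rho$. Every uncovered edge has a flipped endpoint, and its other endpoint is flipped or in $I$. Moreover $\mathbb E[d_oY_o]\le c\rho$, because an extra child can only obstruct the root. The number of uncovered edges per vertex is thus at most $cs(\rho+s)=o(\Lambda)$.

A fixed set of $xN$ vertices spans on average $(\frac12+o(1))\Lambda N$ edges. The binomial lower tail and a first moment bound on $|\mathcal S_{1,\delta}|$, with $\delta\to0$, give $S\le H_2(x)-(\frac12-o(1))\Lambda$. Hence $\Delta_+=o(\Lambda)$.

*The case $\gamma<1$.* We use $S\le H_2(x)$ and the identity

$$H(\sigma|G)=H(I)-\mathrm{MI}(I;G)+NH_2(s)-H(I|\sigma,G).$$

With (7) and (11), these give

$$\Delta_+\le(\gamma-\tfrac12+o(1))\Lambda+\limsup_N N^{-1}H(I|\sigma,G). \tag{12}$$

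Call $I'$ a *candidate* if it is independent, its size is $\rho N$ up to a suitable sublinear error, and at most $2s\rho N$ of its vertices are covered in $\sigma$. The candidates are determined by $(G,\sigma)$, and $I$ is whp one of them.

Condition on typical $\tau$ and $F$, and consider sets with $|I'\cap I|=a\rho N$. Choose separately $I'\cap I$, the other uncovered members, and the other covered members. Up to a factor subexponential in $N$, the number of choices is at most

$$2^{\rho N}\binom{xN}{\le(1-a)\rho N}\binom{N}{\le2s\rho N}\le\exp\big\{N\Lambda[(1-a)(1-\gamma)+o(1)]\big\}.$$

Each tilt increases a probability by a factor of at most two. Such a set is therefore independent with conditional probability at most

$$2^{|I'|}(1-c/N)^{\binom{|I'|}2-\binom{|I'\cap I|}2}=\exp\big\{-N\Lambda[\tfrac12(1-a^2)+o(1)]\big\}.$$

The errors are uniform in $a$. The function $(1-a)(1-\gamma)-\frac12(1-a^2)$ is convex, so its maximum on $[0,1]$ is attained at an endpoint and equals $(\frac12-\gamma)_+$. Markov's inequality now bounds the number of candidates, and gives

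$$\limsup_N N^{-1}H(I|\sigma,G)\le\big((\tfrac12-\gamma)_++o(1)\big)\Lambda .$$

By (12), $\Delta_+\le((\gamma-\frac12)_++o(1))\Lambda$. Combining the two cases with (10) and $\Delta_-\ge0$ proves Theorem 2. ∎

## 5. Discussion

We have shown that the equipartition hypothesis of DRT cannot in general be recovered by adding local observables. Inequality (3) identifies an obstruction: the Bethe entropy of the past, given the present, can be negative.

The two edges of the window in Theorem 2 have a simple interpretation. After reheating, the uncovered vertices span a graph of mean degree $d\approx cs$ that contains an independent set of relative size about $(\ln c)/d$. When $d\gg(\ln c)^2$, local statistics do not locate this set. When $d\ll\sqrt c$, it is larger than the independent sets of a typical graph of that degree. Between these scales the configuration carries a memory that the sub-shell does not enforce.

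Our results concern the hypothesis itself. They do not imply that the closed equations fail to converge as the depth increases. The drift of a depth-$r$ observable is a depth-$(r+1)$ observable, so a deeper sub-shell fixes it whether or not probability is evenly spread. Accurate predictions for local observables are thus not evidence of equipartition. They also do not justify reading the sub-shell entropy as the Shannon entropy of the process.

The counterexample uses reheating, the extreme temperatures $0$ and $\infty$, and large $c$. We have not decided whether a gap can open under monotone cooling, as used in [5], outside the cases of Theorem 3(a). The exact times at which the gap opens and closes at fixed $c$ also remain to be found.

## Appendix A. Averaging over re-pairings

We prove Lemma 1. For a vertex $v$, let $P_v$ be the law on $T$ of $(Y_o,Y_{\partial o})$, given that $b_R(o)$ equals $b_R(v)$. We regard it as a law on $\mathcal Y^{1+d_v}$, with one coordinate for $v$ and one for each half-edge $g$ at $v$. Let $P_g$ be its marginal on the coordinates of $v$ and $g$.

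Let $Q_a$ be the edge-rooted law of $(Y_o,Y_w)$, given that the half-edge from $o$ to $w$ has type $a$. Reversing $a$ reverses $Q_a$. For conditioning events of probability zero we use uniform laws. As $R\to\infty$, martingale convergence and dominated convergence give

$$\mathbb E\Big[H(P_o)-\frac12\sum_{g\text{ at }o}H(Q_{a_g})\Big]\to\mathcal B(Y),\qquad\mathbb E\sum_{g\text{ at }o}\|P_g-Q_{a_g}\|_{\rm TV}\to0. \tag{A1}$$

A *proposal* assigns a value $y_v$ to each vertex and a value $y_g$ to each half-edge. A half-edge $g$ at $v$ then has the *label* $(y_v,y_g)$. A graph *respects* the labels if partners carry reverse labels. On a given graph, each $y\in\mathcal Y^N$ induces a respected proposal, by setting $y_g$ equal to the value at the far end of $g$.

Suppose that a refined type and its reverse together form $m$ edges, and that the labels on the first have empirical law $\nu$. Call the labels *balanced* if some pairing of these half-edges respects them. In that case the fraction of pairings which do so is

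$$\exp\{-mH(\nu)+O(\ln N)\}. \tag{A2}$$

For two distinct types, the fraction is $\prod_\ell m_\ell!/m!$, where $m_\ell$ counts the label $\ell$. For a self-reverse type it is

$$\frac{1}{(2m-1)!!}\prod_{\{\ell,\bar\ell\}:\,\ell\ne\bar\ell}m_\ell!\ \prod_{\ell=\bar\ell}(m_\ell-1)!! .$$

Stirling's formula gives (A2) in both cases.

**Proof of (a).** Take $\xi'$ constant, and fix a small $\alpha>0$. Let $\tilde P_v$ be the mixture of $P_v$ and the uniform law, with weights $1-\alpha$ and $\alpha$. For a finite set $\mathcal F$ of types closed under reversal, let $\mathcal A$ consist of the pairs $(\xi,y)$ with $\xi\in\mathcal S_{R,\eta}$ whose induced proposal satisfies

$$-\sum_v\ln\tilde P_v\big(y_v,(y_g)\big)\le N\big(\mathbb EH(P_o)+2\alpha\big),$$

$$\sum_{a\in\mathcal F}N_aH(\nu_a)\ge N\Big(\mathbb E\sum_{g\text{ at }o}H(Q_{a_g})-\alpha\Big).$$

Here $N_a$ counts the half-edges of type $a$, and $\nu_a$ is their empirical label law.

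If $\mathcal F$ is large enough, local convergence shows that $(\sigma,Y)\in\mathcal A$ whp. For the first condition we use $\tilde P_v\ge(1-\alpha)P_v$ and the bound $-\ln\tilde P_v\le\ln(1/\alpha)+(1+d_v)\ln|\mathcal Y|$.

Within a class, both conditions depend only on the proposal. Since $\prod_v\tilde P_v$ is a probability law, at most $\exp N(\mathbb EH(P_o)+2\alpha)$ proposals satisfy the first. By (A2) and the second, each is respected by a fraction at most

$$\exp\Big\{-\frac N2\Big(\mathbb E\sum_gH(Q_{a_g})-\alpha\Big)+O(\ln N)\Big\}$$

of the class. Multiply these bounds, sum over the classes and over $\xi$, and use (A1). ∎

**Proof of (b).** Fix a small $\alpha>0$, and take $R$ so large that the errors in (A1) are below $\alpha$. Choose a finite set $\mathcal F$ of types, closed under reversal, such that the root has on average fewer than $\alpha$ half-edges with types outside $\mathcal F$.

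Any function of $b_R(v)$ bounded by a constant times $1+d_v$ has its empirical mean close to its mean on $T$. This holds uniformly over $\xi\in\mathcal S_{R,\eta}$ for small $\eta$, because $\sum_vd_v^2=O(N)$. We use this for all the averages below.

Draw a proposal from $\prod_vP_v$. Chebyshev's inequality shows that, with probability at least $\frac12$, it has all of the following properties:

1. Its probability is at most $\exp\{-\sum_vH(P_v)+\alpha N\}$.
2. The update rules, with the $y_g$ as neighbouring values, fail at no more than $\alpha N$ vertices.
3. The inequality $f(y_v)\ne\xi_v$ holds at no more than $2\varepsilon N$ vertices.
4. For each of the finitely many refinements of types in $\mathcal F$, the label counts are within $o(N)$ of their means.

There are thus at least $\frac12\exp\{\sum_vH(P_v)-\alpha N\}$ such proposals.

By property 4 and (A1), we can alter $O(\alpha N)$ labels of each proposal to achieve two things. All half-edges with types outside $\mathcal F$ carry one fixed symmetric label. On each refinement of a type $a\in\mathcal F$, the labels are balanced and their counts are proportional to $Q_a$, up to bounded rounding errors. By (A2), the altered labels are respected by a fraction at least

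$$\exp\Big\{-\frac12\sum_gH(Q_{a_g})-o(N)\Big\}$$

of the class.

On any such graph, the vertex values $y=(y_v)$ induce the original proposal except at $O(\alpha N)$ half-edges. For small $\alpha$, properties 2 and 3 then make $y$ admissible. Moreover, a given pair consisting of a graph and $y$ arises from at most

$$\binom{\sum_vd_v}{\le O(\alpha N)}|\mathcal Y|^{O(\alpha N)}=e^{O(\alpha\ln(1/\alpha))N}$$

proposals. The class average is therefore at least $\exp N[\mathcal B(Y)-O(\alpha\ln(1/\alpha))]$. The constants do not depend on $R$ or $\xi'$, so taking $\alpha$ small proves (b). ∎

## Appendix B. Early and late times

We prove Theorem 3, using the percolative entropy of Austin and Podder [16] and a disagreement argument in the manner of van den Berg [17].

**Reduction to local prediction.** Give the vertices independent uniform tags, and let $W_a$ be the set with tags below $a$. Revealing spins in the order of their tags gives, for any random configuration,

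$$H(\xi)=\sum_v\int_0^1H(\xi_v\,|\,\xi_{W_a\setminus v})\,da, \tag{B1}$$

where $W_a$ is also conditioned upon. Let $V_r(v)$ be the set of vertices at distance between $1$ and $r$ from $v$, and put

$$H^{(r)}=\int_0^1H(\sigma_o\,|\,T,\sigma_{W_a\cap V_r(o)})\,da .$$

Apply (B1) to the uniform law on $\mathcal S_{R,\delta}$, with $R\ge r$. Choose $v$ uniformly, and condition only on the isomorphism class of its depth-$R$ ball with the spins on $W_a\cap V_r(v)$. This can only increase the entropy. The resulting joint law is within $\delta+o(1)$ of its counterpart on $T$. The conditional entropy of a binary variable is uniformly continuous in total variation. Letting $N\to\infty$, $\delta\to0$ and $R\to\infty$, we obtain $S\le H^{(r)}$.

Now apply (B1) to $p_t$. If the conditioning is restricted to $W_a\cap V_r(v)$, the averaged right-hand side divided by $N$ converges to $H^{(r)}$. It is therefore enough to show, for uniform $v$ and $W=W_a$, that

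$$\lim_{r\to\infty}\limsup_{N\to\infty}\ \mathbb E\,\Big|\,\mathbb E[\sigma_v|G,\sigma_{W\setminus v}]-\mathbb E[\sigma_v|G,\sigma_{W\cap V_r(v)}]\,\Big|=0, \tag{B2}$$

uniformly in $a$.

**Exchanging two histories.** In case (a), call a vertex *active* if it rings by time $t$. In case (b), let $\mathcal M$ be the set of vertices that do not ring during the reheating. Call a vertex active if it can be reached from $\mathcal M$ along a path of decreasing labels $u$, possibly of length zero.

Fix $G,W,v$. Take two copies of the random inputs that are conditionally independent given $\sigma_{W\cap V_r(v)}$. Consider $v$ together with the vertices active in either copy, and link two of these vertices when their distance is at most two. Let $C$ be the component of $v$, and let $\bar C$ be $C$ together with its neighbours.

All vertices at distance one or two from $C$ are inactive in both copies. Exchanging the inputs on $\bar C$ therefore exchanges activity and final spins on $\bar C$, and changes neither elsewhere. In case (a), this holds because inactive spins never move. In case (b), decreasing paths from $\mathcal M$ cannot cross the inactive layer, and spins outside $\mathcal M$ are determined by their own inputs.

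Let $\mathcal E$ be the event $\bar C\subseteq V_r(v)\cup\{v\}$. On $\mathcal E$, the exchange is an involution that preserves the joint law of the copies. It leaves $\sigma_{W\setminus v}$ unchanged and swaps the two values of the spin at $v$. Testing against functions of $\sigma_{W\setminus v}$ bounded by one, we see that the expectation in (B2) is at most $2\,\mathbb P(\mathcal E^c)$.

Suppose that the ball of radius $r+2$ is a tree and that $\mathcal E$ fails. Then there is a path $v=v_0,\ldots,v_r$ each of whose edges has an endpoint in $C$. In one of the two copies, at least $k=(r-1)/4$ of $v_1,\ldots,v_r$ are active. Each copy has the original law, so we may estimate this event on $T$, where there are on average $c^r$ such paths.

**Case (a).** For $c<1$, the bound $c^r$ already tends to zero. Otherwise, vertices are independently active with probability $1-e^{-t}$. We obtain the bound $2(2c)^r(1-e^{-t})^k$, which tends to zero when $t\le(2c)^{-4}$.

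**Case (b).** Put $t'=t-\ln2$, and fix a path. Call $v_j$ an *entry* if $v_j\in\mathcal M$, or if a neighbour of $v_j$ off the path is reached from $\mathcal M$ by a decreasing path within its own branch. Entries are independent, and each has probability at most $e^{-t'}\sum_{m\ge0}c^m/m!=e^{c-t'}$.

Fix an integer $L$. Every active path vertex is either within distance less than $L$ of an entry, or ends a decreasing run of $L+1$ consecutive path vertices.

If at least $k/2$ vertices are of the first kind, there are at least $k/(4L)$ entries. If at least $k/2$ are of the second kind, we can select $k/(4L+2)$ of them at mutual distances greater than $2L$. Their run events are independent, each with probability at most $2/(L+1)!$. For $t'>c$, the probability of $k$ active vertices is thus at most

$$2^{r+1}e^{(c-t')k/(4L)}+2^r\Big(\frac2{(L+1)!}\Big)^{k/(4L+2)} .$$

Choose $L$ large and then $t'$ large, both depending only on $c$. This bound is then $O((2c)^{-r})$, and (B2) follows. ∎

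## References

[1] A C C Coolen and D Sherrington, *Phys. Rev. Lett.* **71** (1993) 3886.

[2] S N Laughton, A C C Coolen and D Sherrington, Dynamical replica theory for disordered spin systems, arXiv:cond-mat/9507101; and *J. Phys. A* **29** (1996) 763.

[3] G Semerjian and M Weigt, *J. Phys. A* **37** (2004) 5525.

[4] J P L Hatchett, I Pérez Castillo, A C C Coolen and N S Skantzos, *Phys. Rev. Lett.* **95** (2005) 117204.

[5] A Mozeika and A C C Coolen, Dynamical replica analysis of processes on finitely connected random graphs I: vertex covering, arXiv:0712.1139.

[6] A C D van Enter, R Fernández, F den Hollander and F Redig, *Commun. Math. Phys.* **226** (2002) 101.

[7] L Bowen, *Groups Geom. Dyn.* **4** (2010) 419.

[8] C Bordenave and P Caputo, *Probab. Theory Relat. Fields* **163** (2015) 149.

[9] Á Backhausz, C Bordenave and B Szegedy, Typicality and entropy of processes on infinite trees, arXiv:2102.02653.

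[10] C Shriver, Typical sofic entropy and local limits for free group shift systems, arXiv:2308.08041.

[11] L Bowen, *Ergodic Theory Dynam. Systems* **30** (2010) 1629.

[12] D Ornstein and B Weiss, *J. Anal. Math.* **48** (1987) 1.

[13] A Montanari, *J. Stat. Phys.* **161** (2015) 273.

[14] D Ghio, Y Dandi, F Krzakala and L Zdeborová, *Proc. Natl Acad. Sci. USA* **121** (2024) e2311810121.

[15] S Janson, *Combin. Probab. Comput.* **18** (2009) 205.

[16] T Austin and M Podder, *J. Stat. Phys.* **170** (2018) 932.

[17] J van den Berg, *Commun. Math. Phys.* **152** (1993) 161.
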